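# The Price of Tree Structure in Context-Specific Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-specific independence in Bayesian networks is commonly encoded with trees, both in conditional probability tables (CPTs) and in the conditional cutsets used for inference. A tree is one way of dividing the assignments into mutually exclusive and exhaustive contexts. In this paper, we determine how much can be gained by allowing any such division. For all large $N$, we construct a CPT described by at most $N$ such contexts for which every tree has size $N^{\Omega(\log N)}$. The same bound holds for decision graphs that test no variable twice on a path. It is optimal up to the constant in the exponent, and improves on the bound $2^{(\log N)^{2-o(1)}}$ that follows, for trees, from published results in query complexity. We then construct networks with rule-based CPTs whose loops are cut by $N$ mutually exclusive and exhaustive contexts, while every conditional cutset has $N^{\Omega(\log N)}$ branches. This too is optimal. When the CPTs must themselves be trees of total size at most $N$, we obtain a lower bound of $N^{\Omega(\sqrt{\log N})}$ branches.

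## 1 Introduction

Much of the economy of a Bayesian network (BN) can lie inside its conditional probability tables (CPTs). Once a few parents of a node take particular values, the others may cease to matter. Boutilier, Friedman, Goldszmidt and Koller [3] formalized this as *context-specific independence* (CSI) and gave two uses for it. A *CPT-tree* stores one distribution per branch. A *conditional cutset* is a tree in which every branch breaks all the loops of the network, so that inference takes one call to the polytree algorithm [11] per branch.

In both cases, correctness rests on the fact that the branches are mutually exclusive and exhaustive contexts. Not every family of contexts with this property comes from a tree. For example, the five contexts

$$abc,\qquad \bar a\bar b\bar c,\qquad \bar a b,\qquad \bar b c,\qquad \bar c a$$

cover each assignment to $A,B,C$ exactly once. Each variable is absent from one of them, so the first test of any tree splits a context in two. Separating the five contexts takes six leaves.

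General families of this kind underlie rule-based representations [13, 14], and they can be used unchanged for reasoning by cases. The authors of [3] note that arbitrary propositions can be exponentially more compact than trees, and they suggest decision graphs as a further representation. Our aim is to find out how much is lost by insisting on a tree when the propositions are plain contexts, and whether decision graphs recover the loss. We show that $N$ contexts cost $N^{\Theta(\log N)}$ in the worst case. This is so for CPT-trees, for read-once decision graphs, and for conditional cutsets in networks with rule-based CPTs.

The question has a history in complexity theory, where these families are called *subcube partitions*. By a result of Ehrenfeucht and Haussler [6], a Boolean function of $n$ variables whose two values are covered by $N$ contexts has a tree of size $2^{O(\log^2 N\log n)}$. Jukna et al. [9] proved a lower bound of $N^{\Omega(\log N)}$, but their contexts overlap. For mutually exclusive contexts, Savický [16] obtained the first superpolynomial gap. Separations for the depth of trees were then improved by Göös, Pitassi and Watson [8] and by Ambainis, Kokainis and Kothari [1]. The last of these yields trees of size $2^{(\log N)^{2-o(1)}}$, by the transfer from depth to size used by Filmus et al. [7]. We remove the $o(1)$ entirely, with no residual $\log\log N$ factors, and extend the bound to graphs.

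Section 2 gives the definitions, a short upper bound, and the game on which our lower bounds rest. Section 3 contains the main construction and applies it to trees and graphs. Section 4 treats cutset conditioning. Section 5 discusses related notions and the questions that remain.

## 2 Context Partitions and Trees

All variables have finite domains with at least two values. In the lower bounds they are binary. We write $\log$ for the logarithm to base 2. A *context* is an assignment of values to some of the variables. Two contexts are *compatible* if they agree wherever both are defined.

**Definition 2.1:** A *context partition* of a set of variables is a set of contexts, called *rules*, such that every full assignment extends exactly one rule. A *rule-based CPT* for $X$ is a context partition of the parents of $X$, with a distribution over $X$ attached to each rule.

**Definition 2.2:** A *CPT-graph* for $X$ is a rooted directed acyclic graph whose leaves carry distributions over $X$. Each interior node tests a parent of $X$ and has one outgoing arc per value. No variable is tested twice on any path. A *CPT-tree* is a CPT-graph that is a tree.

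CPT-graphs include the ordered diagrams of Bryant [4], and they also allow different orders on different paths. The ban on repeated tests is harmless for trees. For graphs it matters, since without it one could simply try the rules in turn.

We first bound the cost of turning rules into a tree. The following is a weighted version of the argument of [6] (see also [7]), with weights in the spirit of [2]. Its only role here is to show that our lower bounds are sharp and to supply a tree in Section 4.

**Proposition 2.3:** *For every context partition with $N$ rules, there is a tree with at most $N^{1+\ln N}$ branches, each of which extends a rule.*

**Proof:** Let $u(m)=N^{1+1/2+\cdots+1/(m-1)}$, with $u(1)=1$. We show that a context $c$ compatible with exactly $m$ rules can be completed by a tree with at most $u(m)$ branches. The induction is on the number of unassigned variables. If $m=1$, then $c$ already extends a rule.

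Suppose $m\ge2$. For an unassigned variable $Y$ and a value $y$, let $m_{Y,y}\ge1$ be the number of rules compatible with $c\wedge(Y=y)$. Put $\delta_{Y,y}=(m-m_{Y,y})/(m-1)$. Then $u(m_{Y,y})\le u(m)N^{-\delta_{Y,y}}$, so it suffices to find $Y$ with $\sum_yN^{-\delta_{Y,y}}\le1$.

If there is no such $Y$, normalizing these weights gives a product distribution $Q$ on the unassigned variables with $Q(Y=y)<N^{-\delta_{Y,y}}$ for all $Y,y$. Each of the $m$ rules disagrees with each of the other $m-1$ on an unassigned variable. Hence the numbers $\delta_{Y,y}$ of its remaining conditions sum to at least 1, and these conditions have probability less than $1/N$. But the $m\le N$ probabilities sum to 1, a contradiction. ∎

For lower bounds we use the game of Pudlák and Impagliazzo [15]. Two players build a context, starting from the empty one. In each round, *Prover* names an unassigned binary variable. *Delayer* either sets its value or *passes*. If she passes, she scores a point and Prover sets the value.

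**Lemma 2.4 [15]:** *Let $T$ be a tree over binary variables. Suppose that, under some strategy for Delayer, no context reached with at most $d$ points labels a complete branch of $T$. Then $T$ has at least $2^{d+1}$ branches.*

**Proof:** Let Prover name variables by following $T$. Every such play includes at least $d+1$ passes before it ends at a leaf. Different choices at the first $d+1$ passes lead to different leaves. ∎

## 3 Lower Bounds for Structured CPTs

We want a partition with $2^{O(k)}$ rules on which Delayer scores $\Omega(k^2)$ points. We build it by alternating an operation resembling conjunction with one resembling disjunction.

Disjunction is the difficult step, because several disjuncts may hold at once. The usual remedy is to record why the earlier disjuncts failed, but this greatly increases the number of rules. Instead, we let every two competing rules play a match, decided by a new variable, and require a rule to win all its matches. This makes the rules very long. However, there is only one way to win every match, so each rule remains a single rule.

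### 3.1 Two Operations on Partitions

**Definition 3.1:** A *signed partition* is a context partition of binary variables in which each rule is designated *positive* or *negative*. It is *$(d,K)$-resistant* if Delayer has a strategy under which every context reached with at most $d$ points is compatible with at least $K$ positive rules and at least one negative rule.

Let $G$ be a signed partition with $p\ge2$ positive and $q\ge1$ negative rules. Copies of $G$ always use disjoint variables.

The *series* $S_b(G)$ is formed from $b$ copies. A positive rule is a conjunction of one positive rule from each copy. A negative rule consists, for some $i$, of positive rules from copies $1,\ldots,i-1$ and a negative rule from copy $i$. This is a context partition, since an assignment either has a first negative copy or has none. It has $p^b$ positive rules and

$$q(1+p+\cdots+p^{b-1})\le qp^b \tag{1}$$

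negative rules.

The *tournament* $R_a(G)$ is formed from $a\ge2$ copies. For each unordered pair of positive rules from different copies, we add a binary *match variable*, whose value says which of the two wins. Each positive rule thus has $(a-1)p$ matches, which we list in a fixed order. A *failure* of a copy is either of the following contexts:

- a negative rule of that copy;
- a positive rule $r$ of that copy, together with the conditions that $r$ wins its first $s-1$ matches and loses match $s$, for some $s$.

A positive rule of $R_a(G)$ is a positive rule $r$ of one copy, together with the conditions that $r$ wins all its matches. A negative rule of $R_a(G)$ is a consistent conjunction of one failure from each copy.

**Lemma 3.2:** *$R_a(G)$ is a context partition with $ap$ positive rules and at most $(q+ap^2)^a$ negative rules.*

**Proof:** Fix a full assignment and a copy. The assignment extends exactly one rule of that copy. If that rule is positive, it either wins all its matches or has a unique first loss. So the assignment extends exactly one context among the failures of the copy and the positive rules of $R_a(G)$ that come from it.

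Two copies cannot both supply a positive rule of $R_a(G)$, because the two underlying rules would both have to win their common match. If one copy supplies a positive rule, that copy has no failure, so no negative rule applies. If none does, every copy has exactly one failure, and exactly one negative rule applies. Finally, each copy has $q+(a-1)p^2$ failures. ∎

Both operations nearly multiply Delayer's score by the number of copies. In each case she plays her strategy for $G$ separately in every copy, and *retires* a copy as soon as it has earned her $d$ points. At that moment the copy is still compatible with rules of both signs. She chooses one such rule, and fixes a full assignment to the copy that extends both the rule and the current context. She answers all later questions about the copy from this assignment, without passing. A copy that has not been retired is *active*.

**Lemma 3.3:** *Let $d\ge1$.*

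*(a) If $G$ is $(d,2)$-resistant and $1\le h<b$, then $S_b(G)$ is $((b-h)d,\;2^h)$-resistant.*

*(b) If $G$ is $(d,K)$-resistant and $K>(a-1)d$, then $R_a(G)$ is $((a-1)d,\;K-(a-1)d)$-resistant.*

**Proof:** (a) Delayer retires copies with positive rules. While she has at most $(b-h)d$ points, at least $h$ copies are active. Every copy is compatible with a positive rule, and every active copy with at least two. This gives $2^h$ compatible positive rules of the series. A compatible negative rule of an active copy, together with compatible positive rules of the earlier copies, gives a compatible negative rule.

(b) Delayer retires copies with negative rules, and passes on every match variable. Suppose she has at most $(a-1)d$ points. Every copy is compatible with one of its negative rules, and the conjunction of these is a negative rule of the tournament.

At least one copy is active, and it has at least $K$ compatible positive rules. At most $(a-1)d$ match variables have been assigned, and each has just one loser. So at least $K-(a-1)d$ of these rules have lost no match. Each of them extends to a compatible positive rule of the tournament. ∎

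### 3.2 Iterating the Construction

A series of length $b$ multiplies $\log p$ by $b$, and a tournament of size $a$ multiplies $\log q$ by roughly $a$. Together they multiply the score by roughly $ab$. The score therefore keeps pace with the product $\log p\cdot\log q$, apart from error terms. The largest error adds a multiple of $\log p$ to $\log q$. We make these errors summable by letting $\log q$ grow much faster than $\log p$, and we balance the two only in the final step.

**Theorem 3.4:** *For every integer $k\ge2^{16}$, there is a $(\lfloor k^2/4\rfloor,\,k^2)$-resistant signed partition with $M\le2^{3100k}$ rules and at most $M^2$ variables.*

**Proof:** *Parameters.* For $j\ge1$, let

$$b_j=2^{8j},\qquad \beta_j=b_1\cdots b_j=2^{4j(j+1)},\qquad h_j=3\log\beta_{j+1}=12(j+1)(j+2),$$

and let $\beta_0=1$. Choose $t\ge1$ with $\beta_t^2\le k<\beta_{t+1}^2$. Set $a_j=b_j^2$ for $j<t$, and set $a_t=\lfloor k/\beta_{t-1}^2\rfloor\ge b_t^2$. Write $\alpha_j=a_1\cdots a_j$, with $\alpha_0=1$. Then

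$$\alpha_j=\beta_j^2\quad(j<t),\qquad k/2\le\alpha_t\le k,\qquad \alpha_j\le\beta_{j+1}^2\quad(j\le t).$$

The ratios $h_j/b_j$ start at $72/256$ and fall by a factor of at least 128 at each step. Also $a_j\ge2^{16j}$. Hence

$$\sum_j h_j/b_j<0.29,\qquad \sum_j1/a_j<0.01. \tag{2}$$

Let $G_0$ consist of the eight full assignments to three variables, with those of odd parity positive. By always passing, Delayer shows that $G_0$ is $(1,2)$-resistant. For $1\le j\le t$, define

$$G_j=R_{a_j}(S_{b_j}(G_{j-1})).$$

*The score.* Let $d_0=1$ and $d_j=(a_j-1)(b_j-h_j)d_{j-1}$. We have

$$d_j\le\alpha_j\beta_j\le\beta_{j+1}^2\beta_j\le2^{h_j}-2.$$

If $G_{j-1}$ is $(d_{j-1},2)$-resistant, then Lemma 3.3, with $h=h_j$, shows that $G_j$ is $(d_j,2^{h_j}-d_j)$-resistant. In particular, it is $(d_j,2)$-resistant. This proves the resistance of every $G_j$ by induction. By (2),

$$d_t=\alpha_t\beta_t\prod_{j\le t}\Bigl(1-\frac1{a_j}\Bigr)\Bigl(1-\frac{h_j}{b_j}\Bigr)\ge\frac{\alpha_t\beta_t}{2}\ge\frac{k\beta_t}{4}. \tag{3}$$

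*The positive rules.* Let $p_j$ and $q_j$ count the positive and negative rules of $G_j$, so that $p_0=q_0=4$. We have $p_j=a_jp_{j-1}^{b_j}$. Since $\log a_i\le h_i$ and $\beta_i\ge b_i$, inequality (2) gives

$$\frac{\log p_j}{\beta_j}=2+\sum_{i\le j}\frac{\log a_i}{\beta_i}\le3. \tag{4}$$

*The negative rules.* By (1) and Lemma 3.2,

$$q_j\le\bigl(q_{j-1}p_{j-1}^{b_j}+a_jp_{j-1}^{2b_j}\bigr)^{a_j}\le\bigl(q_{j-1}p_j^2\bigr)^{a_j},$$

where the second step uses $1+a_j\le a_j^2$. Take logarithms, divide by $\alpha_j$, and sum over $j$. Using (4) and $\alpha_{j-1}=\beta_{j-1}^2$, we get

$$\frac{\log q_t}{\alpha_t}\le2+\sum_{j\le t}\frac{2\log p_j}{\alpha_{j-1}}\le2+6\sum_{j\ge1}\frac{\beta_j}{\beta_{j-1}^2}=2+6\sum_{j\ge1}2^{4j(3-j)}\le3086. \tag{5}$$

*The final step.* Let $m=\lceil k/\beta_t\rceil$, so that $\sqrt k\le m\le2k/\beta_t$. Our partition is $S_{2m}(G_t)$. By Lemma 3.3(a) with $h=m$, it is $(md_t,2^m)$-resistant. Here $md_t\ge k^2/4$ by (3), and $2^m\ge2^{\sqrt k}\ge k^2$. By (4), it has $p_t^{2m}\le2^{12k}$ positive rules. By (1) and (5), it has at most $2^{3098k}$ negative rules. Thus $M\le2^{3100k}$.

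*The variables.* Every partition in the construction has at most $p^2$ variables, where $p$ is its number of positive rules. This holds for $G_0$. A series preserves it because $bp^2\le p^{2b}$. A tournament preserves it because $ap^2+\binom a2p^2\le(ap)^2$. ∎

Together with Lemma 2.4, this already settles the case of trees when every rule has its own distribution. A branch must then be compatible with only one rule, so there are at least $2^{k^2/4}$ branches.

### 3.3 From Trees to Decision Graphs

A graph saves space by merging two paths once their differences no longer matter. We prevent this by letting each rule end with a lookup of an arbitrary variable. Indirect addressing is a standard device in lower bounds for read-once graphs [17]. Here each rule has its own address, so that any variable may still be needed while many rules remain possible. The same construction reduces the number of distinct distributions to two.

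**Theorem 3.5:** *There is a constant $\gamma>0$ with the following property. For all sufficiently large $N$, some binary variable $X$ with at most $N$ binary parents has a rule-based CPT with at most $N$ rules, in which $P(X=1\mid\cdot)$ is always $1/4$ or $3/4$, such that every CPT-graph for it has at least $N^{\gamma\log N}$ interior nodes. The bound holds even for graphs that only approximate each entry with error less than $1/4$.*

**Proof:** Take the partition of Theorem 3.4, with $M$ rules, and let $d=\lfloor k^2/4\rfloor$ and $\ell=\lceil3\log M\rceil$. For each rule $r$, add a *block* of new variables, consisting of an $\ell$-bit address $\mathbf W_r$ and two bits $E_r,E'_r$. There are now at most $M^2+M(\ell+2)\le2^\ell$ variables. For each $r$, fix a map from the values of $\mathbf W_r$ onto the set of all variables outside the block of $r$.

Let $\mathbf y$ be a full assignment, $r$ the rule it extends, and $V$ the variable addressed by $\mathbf W_r$. Define

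$$F(\mathbf y)=\mathbf y(V)\oplus\mathbf y(E_r)\oplus\mathbf y(E'_r),\qquad P(X=1\mid\mathbf y)=\tfrac14+\tfrac12F(\mathbf y).$$

Splitting each rule on its block, and then on the addressed variable if necessary, gives a rule-based CPT with at most $M2^{\ell+3}\le16M^4$ rules.

Consider a CPT-graph with error less than $1/4$. After rounding its leaves, it computes $F$. Let Prover follow the graph. Delayer uses her strategy from Theorem 3.4 on the old variables, and passes on all block variables. While she has at most $d$ points, at least $k^2>2d$ of the old rules are compatible with the context, and at most $d$ blocks have been touched. Some compatible rule therefore has an untouched block. So $F$ is undetermined, and the play has not reached a leaf.

Stop each play just after the $d$-th point. Each of Prover's $2^d$ sequences of choices leads to an interior node. We claim that these nodes are distinct.

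Suppose that two sequences lead to the same node, with contexts $c$ and $c'$. These contexts give opposite values to the variable $Y$ at which the plays first diverged. For any full assignment $\mathbf y$ extending $c$, let $\mathbf y'$ be the result of overwriting $\mathbf y$ with $c'$. Both assignments reach the common node. No variable of $c'$ is tested from that node onward, since no path repeats a test. Hence

$$F(\mathbf y)=F(\mathbf y')\quad\text{for every }\mathbf y\text{ extending }c. \tag{6}$$

Together, $c$ and $c'$ touch at most $2d$ blocks. Choose an old rule $r$ that is compatible with $c$ and whose block is touched by neither. Then $Y$ lies outside this block. Choose $\mathbf y$ extending $c$ and $r$, with $\mathbf W_r$ addressing $Y$. The assignments $\mathbf y$ and $\mathbf y'$ agree on the block of $r$. Let $r'$ be the old rule that $\mathbf y'$ extends.

If $r'=r$, both assignments address $Y$, on which they differ. This contradicts (6).

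If $r'\ne r$, at least one of $E_r,E'_r$ is not the variable addressed by $\mathbf W_{r'}$ in $\mathbf y'$. Flip this bit in $\mathbf y$, and hence also in $\mathbf y'$. The new $\mathbf y$ still extends $c$. The flip changes $F(\mathbf y)$ and leaves $F(\mathbf y')$ unchanged, which again contradicts (6).

Thus the graph has at least $2^d$ interior nodes. Given $N$, take the largest $k$ with $16\cdot2^{12400k}\le N$. Then $k=\Theta(\log N)$, and $2^d=N^{\Omega(\log N)}$. ∎

With Proposition 2.3, this shows that the worst-case size is $N^{\Theta(\log N)}$ for both trees and graphs. Sharing subtrees can improve at most the constant in the exponent. The bound also applies to the total table size produced by the multiplexer decomposition of [3], which retains a row for every leaf of the tree.

## 4 Lower Bounds for Cutset Conditioning

We now turn from representation to inference. Following [3], we read vacuous arcs off the CPTs: an arc $Y\to X$ is *vacuous* given $c$ if the CPT of $X$, restricted to $c$, does not depend on $Y$. This includes every arc found by the structural test of [3], which checks whether $Y$ occurs in the reduced CPT-tree.

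**Definition 4.1:** A context *cuts* a network if no undirected cycle remains after we delete the vacuous arcs and the arcs leaving instantiated variables. A *cutting partition* is a context partition in which every rule cuts the network. A *conditional cutset* is a tree in which every branch cuts the network.

In [3], an arc of a conditional cutset may carry a set of values. We expand such arcs, so that the number of branches equals the number of calls to the polytree algorithm.

A cutting partition supports the same reasoning by cases, with one call per rule. Moreover, any extension of a cutting context also cuts the network. So by Proposition 2.3, a cutting partition with $N$ rules always yields a conditional cutset with at most $N^{1+\ln N}$ branches. Part (a) below shows that this exponent has the right order. Part (b) shows that a superpolynomial gap remains when the network is given by small CPT-trees.

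**Theorem 4.2:** *There is a constant $\gamma>0$ such that, for all sufficiently large $N$, networks of the following two kinds exist. Each has at most $N$ variables, all binary, and a cutting partition with at most $N$ rules.*

*(a) The CPTs are rule-based, with at most $N$ rules in total, and every conditional cutset has at least $N^{\gamma\log N}$ branches.*

*(b) The CPTs are trees, with at most $N$ leaves in total, and every conditional cutset has at least $N^{\gamma\sqrt{\log N}}$ branches.*

**Proof:** (a) Let $r_1,\ldots,r_M$ be the rules of Theorem 3.4, and let $d=\lfloor k^2/4\rfloor$. Make their variables uniformly distributed roots. Add a chain $Y_1\to\cdots\to Y_M$, in which $Y_1$ is uniform and each later node copies its predecessor with probability $3/4$. Finally, add a node $X$ with all the other nodes as parents. In context $r_j$, let $X$ copy $Y_j$ with probability $3/4$. The network has $2^{O(k)}$ nodes and rules.

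Given $r_j$, the only arc into $X$ that survives is $Y_j\to X$. Hence $r_1,\ldots,r_M$ form a cutting partition.

Let Delayer use her strategy on the variables of the partition, and pass on $X$ and on the chain. Consider a context $c$ reached with at most $d$ points. There are at least $k^2-d>d+1$ indices $j$ for which $r_j$ is compatible with $c$ and $Y_j$ is uninstantiated. For each of them, the arc $Y_j\to X$ is not vacuous, because $c$ can be extended to satisfy $r_j$.

At most $d$ arcs of the chain have been deleted, leaving at most $d+1$ segments. Two of these nodes $Y_j$ therefore lie in one segment, and they close a cycle through $X$. So $c$ does not cut the network. By Lemma 2.4, every conditional cutset has at least $2^{d+1}$ branches. Take $k$ to be a sufficiently small constant multiple of $\log N$.

(b) Apply Proposition 2.3 to $r_1,\ldots,r_M$, and add a test of $Y_j$ at the end of each branch that extends $r_j$. This gives a CPT-tree for $X$ with at most $2M^{1+\ln M}=2^{O(k^2)}$ leaves. Now take $k$ disjoint copies of the network. The CPT-trees have $2^{O(k^2)}$ leaves in total. Choosing one rule in each copy gives a cutting partition with $M^k=2^{O(k^2)}$ rules.

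Delayer plays the strategy of part (a) in each copy separately. A context cuts the whole network only if it cuts every copy, which requires at least $k(d+1)$ points. By Lemma 2.4, every conditional cutset has at least $2^{k(d+1)}\ge2^{k^3/4}$ branches. Take $k$ to be a sufficiently small constant multiple of $\sqrt{\log N}$. ∎

The cutting partition in part (b) can be verified by the structural test alone. Given $r_j$, the reduced tree for $X$ mentions no chain variable other than $Y_j$. The roots that it still mentions have $X$ as their only neighbor, so they lie on no cycle.

We stress that inference in these networks is easy once the cutting partition is given. The superpolynomial cost comes from requiring the cases to form a single tree.

## 5 Concluding Remarks

We have determined, up to a constant in the exponent, the worst-case cost of arranging mutually exclusive and exhaustive contexts as a tree. Dropping this requirement from the methods of [3] can reduce a size of $N^{\Omega(\log N)}$ to $N$, and no larger order of saving is possible. Our constants are far from optimized, and the results are asymptotic.

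The construction is closest to that of Ambainis, Kokainis and Kothari [1]. From them we take the plan of alternating conjunction and disjunction while restoring mutual exclusivity at each level. Their goal is to keep rules short, and their "cheat sheets" lose logarithmic factors at every level. The size of a CPT or cutset is governed by the number of rules, and our tournament exploits this by making rules extremely long. For the same reason, we obtain no new separation for depth or for two-party communication. That a tournament has at most one unbeaten player is a familiar source of mutually exclusive conjunctions, as in the sink function of [5]. The new steps here are to use the rules themselves as players and to keep the iteration unbalanced until the end.

The results also bear on the question of Peitl and Szeider [12] about how hard *hitting formulas* are for resolution. Negating the rules of a binary context partition gives an unsatisfiable hitting formula, and every such formula arises in this way. A regular resolution refutation with $S$ clauses yields a read-once graph with at most $S$ nodes that maps each assignment to a clause it falsifies [10]. For the rule-based CPT of Theorem 3.5, that clause determines $F$. Conversely, a tree with $L$ leaves that finds a falsified clause yields a regular, tree-like refutation with fewer than $2L$ clauses. Hence the worst-case length of refutations of hitting formulas with at most $N$ clauses is $N^{\Theta(\log N)}$, in both tree-like and regular resolution. We do not settle the case of unrestricted resolution, which is left open in [7].

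Two further questions concern probabilistic reasoning directly. The first is whether the exponent $\sqrt{\log N}$ in Theorem 4.2(b) is optimal. The second concerns approximation. Theorem 3.5 rules out small graphs that are accurate on every row of the CPT, but it does not address average error, such as the cross-entropy criterion proposed in [3]. It would be useful to know the exact price of tree structure under that criterion.
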